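# HOW MUCH STORAGE TIME DECOUPLING NEEDS: SHARP LAWS FOR ONLINE CONTROL OF COUPLED BATTERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online control of smart-grid powered downlinks rests on replacing the battery dynamics with an average energy balance. The worst-case cost of this relaxation is determined for $d$ coupled lossless batteries of capacity $k$ that start half full. States are i.i.d., and action sets are convex and allow the batteries to idle. Any number of time-averaged budgets may be imposed, provided they can be met without storage. Efficiency is the fraction of the expected throughput gain of unlimited storage that can always be retained. It is shown to equal $k/(k+1)$ for one battery with unit rate limit and integer $k$. It is $k/(k+\Theta(\log 2d))$ under a joint unit Euclidean rate limit, and $k/(k+\Theta(\sqrt d))$ when each battery has its own unit rate limit. The controllers use no statistics; in the last case this requires the budgets to be strictly feasible without storage. The converses hold even for schedulers that know the future.

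***Index Terms*—** MIMO broadcast channels, smart grids, coupled queues, stochastic optimization, discrepancy.

## 1. INTRODUCTION

A base station (BS) with renewables, a battery and two-way energy trading faces two kinds of constraints. Its energy bill must be acceptable on average, while its battery must stay within bounds in every slot. Chen, Chen, Wang and Giannakis [1] maximize MIMO downlink throughput under both, using the time decoupling technique of [2]. Their optimality gap is inversely proportional to the capacity, with a coefficient that grows with the price ratio and with the largest slope of the rate function. They close by pointing to general networks with coupled real and virtual queues. The underlying question is how much storage makes the decoupled problem an accurate model of such a network.

Drift-based analyses of multi-BS systems [3], processing networks [4] and closed networks [5] give additive gaps with problem-dependent constants. Faster decay is possible under regularity conditions on the instance [6–8], and regret rates are known for a single store trading at prices of known distribution [9]. Two lines of work are closer to the present one. For vehicle sharing with $k$ vehicles, $n$ stations and known rates, a fraction $k/(k+n-1)$ of the relaxed value is attainable [10, 11]. Two stations then give $k/(k+1)$ for unit moves. Smirnov and Vershynin [12] keep a *symmetric* walk with unit Euclidean steps inside a cube, discarding a dimension-free fraction of its steps. Battery increments, however, balance only in the mean, their law is unknown, and a rare increment may carry most of the reward.

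This paper finds the best guarantee that holds for all reward functions and all i.i.d. laws in the convex model of Section 2.

| Limit on the increment $x$ per slot | Optimal worst-case efficiency |
|---|---|
| $d=1$, $\lvert x\rvert\le1$, integer $k$ | $k/(k+1)$ |
| $\lVert x\rVert_2\le1$, any $k>0$ | $k/(k+\Theta(\log 2d))$ |
| $\lVert x\rVert_\infty\le1$, any $k>0$ | $k/(k+\Theta(\sqrt d))$ |

All constants are absolute, so prices, channels and the number of budgets do not enter. No statistics are needed, provided in the last row that the budgets are strictly feasible without storage.

The last row is the main result. For $d$ cooperating BSs and $\epsilon\le1/2$, capacity of order $\sqrt d/\epsilon$ per battery retains a fraction $1-\epsilon$ of the gain. This order is necessary in the general model. As in Spencer's theorem [13], the difficulty lies in avoiding a logarithmic factor. The middle row shows that the dimension-free behavior in [12] fails without symmetry.

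Several ingredients have antecedents. Re-solving on the observed sample and acting on its newest member is due to [14]. Compactly supported densities of small Fisher information are used as in [12]. Passing from relative entropy nets to coverings by multiplicative weights follows [15]. The nets of Lemma 5 combine an update resembling the Lewis weight iteration [16] with the measure shift behind the dual Sudakov inequality [17].

Section 2 gives the model. Section 3 constructs and analyzes the controllers, Section 4 proves the converses, and Section 5 concludes.

## 2. SYSTEM MODELING

### 2.1. Coupled Batteries and Budgets

In slot $t=1,2,\ldots$, the controller observes an i.i.d. state $\omega_t$ and selects an action

$$(r_t,g_t,x_t)\in\mathcal A(\omega_t)\subset\mathbb R\times\mathbb R^m\times\mathbb R^d .$$

Here $r_t$ is the throughput, $g_t$ lists the amounts by which $m\ge0$ budgets are exceeded, and $x_t$ is the battery increment. An action is *idle* if $x=0$.

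Each $\mathcal A(\omega)$ is compact and convex, depends measurably on $\omega$, and contains an idle action. On $\mathcal A(\omega)$ we have $|r|+\|g\|_1\le M(\omega)$, where $\mathbb EM^2<\infty$. All selections below are taken to be measurable.

Let $B:=[-1,1]^d$. With charge measured from half capacity, the constraints are

$$C_1=0,\qquad C_{t+1}=C_t+x_t\in\mathcal K:=\tfrac k2B\quad\forall t, \tag{1}$$

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb Eg_t\le0\quad\text{componentwise}. \tag{2}$$

### 2.2. Smart-Grid Powered MIMO Downlinks

In [1], the state consists of the channels, the harvest $E_t$, and the buying and selling prices $\alpha_t>\beta_t$. Transmit power $P_x$ and charging power $P_b$ give the action

$$\big(R_t(P_x),\ G(P_c+P_x+P_b)-G^{\max},\ P_b/P\big).$$

Here $R_t$ is the optimal weighted broadcast rate, $G$ is the trading cost, $P_c$ is the circuit power, and $P:=\max\{P_b^{\max},-P_b^{\min}\}$. Take $\mathcal A(\omega_t)$ to be the convex hull of these actions. Since $R_t$ is concave and $G$ is convex, each point of the hull is dominated by a physical action with the same $P_b$. Thus $d=m=1$ and $k=(C^{\max}-C^{\min})/P$.

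A cluster of $d$ jointly transmitting BSs, each with its own battery and budget, has $\|x\|_\infty\le1$. Time sharing within a slot provides convexity.

## 3. DYNAMIC RESOURCE ALLOCATION

### 3.1. Relaxation and Efficiency

A *stationary policy* assigns an action to each state. The vectors $\mathbb E(r,g,x)$ of such policies form a compact convex set. Define

$$R_\infty:=\max\{\mathbb Er:\ \mathbb Eg\le0,\ \mathbb Ex=0\},\qquad R_0:=\max\{\mathbb Er:\ \mathbb Eg\le0,\ x\equiv0\}.$$

The second problem is assumed feasible throughout. The first is the time-decoupled relaxation. It bounds the throughput of every schedule obeying (1)–(2), causal or not, because time averages of expected actions lie in that compact set.

A controller has *efficiency* $c$ if it obeys (1)–(2) and

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb Er_t\ \ge\ R_0+c\,(R_\infty-R_0). \tag{3}$$

### 3.2. Shadow-Battery Online Control

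The real charge will be the conditional mean of a fictitious charge $S$, the *shadow*, whose law never changes.

Call a list $a_1,\ldots,a_n\in\mathbb R^d$ *balanced* if it sums to zero. Let $\rho$ be a mean-zero law on $\mathcal K$. A *$(\rho,c)$-rule* for the list consists of Markov kernels $P_1,\ldots,P_n$ on $\mathcal K$, taking $S$ to $S'$, with two properties.

**(R1)** If $S\sim\rho$ and $i$ is an independent uniform index, then $S'\sim\rho$.

**(R2)** For every $i$, $\mathbb E[S'-S\mid S,i]=\theta_i(S)a_i$, where $0\le\theta_i\le1$ and $\int\theta_i\,d\rho=c$.

Making the kernels lazy lowers $c$ to any smaller value. Multiplying the shadow by $\lambda\le1$ replaces $(k,c)$ by $(\lambda k,\lambda c)$.

Suppose that every balanced list of admissible increments has a $(\rho,c)$-rule. The shadow-battery online control (SBOC) algorithm is then as follows.

**SBOC:** Set $\pi_1=\rho$. In slot $t$, give $\omega_t$ an independent uniform label. Sort the labeled states seen so far by label, obtaining $\mathbf w_t$, and let $i_t$ be the position of the newest.

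*Planning.* For each entry $i$ of $\mathbf w_t$, choose an action $(r_i^1,g_i^1,a_i)$ and an idle action $(r_i^0,g_i^0,0)$ that solve the convex program

$$\Phi_t:=\max\ \bar r-t^{1/4}\|\bar g^+\|_1\quad\text{s.t.}\quad\sum_ia_i=0, \tag{4}$$

where $(\bar r,\bar g):=\frac1t\sum_i\big[c(r_i^1,g_i^1)+(1-c)(r_i^0,g_i^0)\big]$. Take a $(\rho,c)$-rule for $(a_i)$. These choices depend only on $\mathbf w_t$.

*Energy management.* Mix the two actions of entry $i_t$, with weight $\bar\theta_t:=\int\theta_{i_t}d\pi_t$ on the first.

*Shadow update.* Set $\pi_{t+1}=\pi_tP_{i_t}$.

**Lemma 1** *SBOC satisfies (1), and $\mathbb E(r_t,g_t)=\mathbb E(\bar r,\bar g)$ in every slot.*

*Proof.* By (R2), $C_t$ is the mean of $\pi_t$, so it lies in $\mathcal K$.

Generate $S_1\sim\rho,S_2,\ldots$ with the kernels $P_{i_t}$. Then $\pi_t$ is the law of $S_t$ given the states and labels. We claim that $S_t$ has law $\rho$ and is independent of $\mathbf w_{t-1}$.

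Assume this holds at $t$. The new labeled state is independent of $(S_t,\mathbf w_{t-1})$, so $S_t$ is independent of $(\mathbf w_t,i_t)$. By exchangeability, $i_t$ is uniform and independent of $\mathbf w_t$. Applying (R1) conditionally on $\mathbf w_t$ proves the claim at $t+1$.

It follows that $\mathbb E[\bar\theta_t\mid\mathbf w_t,i_t]=c$. Averaging over $i_t$ completes the proof. ∎

Let $R^{(c)}$ be the maximum of $\mathbb E[cr^1+(1-c)r^0]$ over a stationary policy $(r^1,g^1,a)$ and an idle one, subject to $\mathbb Ea=0$ and $\mathbb E[cg^1+(1-c)g^0]\le0$. It is at least the right side of (3). Constants in $O(\cdot)$ may depend on the instance, whereas those in $\lesssim$ and $\gtrsim$ are absolute.

**Lemma 2** *We have $\mathbb E\Phi_t\ge R^{(c)}-O(t^{-1/4})$. Consequently, SBOC has efficiency $c$.*

*Proof.* Apply an optimal pair of policies to the sample. Let $U$ be the span of the support of $a$, on which $\Sigma:=\mathbb Eaa^\top$ is invertible. Let $\bar a$ and $\hat\Sigma$ be the sample mean and second moment.

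By Chebyshev's inequality, with probability $1-O(1/t)$ we have $\hat\Sigma\succeq\Sigma/2$ and $\delta:=\max_i|a_i^\top\hat\Sigma^{-1}\bar a|\le1$. On this event put

$$\vartheta_i:=\frac{1-a_i^\top\hat\Sigma^{-1}\bar a}{1+\delta}\in[1-2\delta,1],$$

and otherwise put $\vartheta_i:=0$. Then $\sum_i\vartheta_ia_i=0$, and $\max_i(1-\vartheta_i)$ has $L^2$ norm $O(t^{-1/2})$.

Mixing each first action with its idle action, with weight $\vartheta_i$ on the first, gives a feasible plan. By Cauchy–Schwarz, its $(\bar r,\bar g)$ is within $O(t^{-1/2})$ in $L^1$ of the population value. This proves the bound.

For the optimal plan, $\mathbb E\bar r\ge\mathbb E\Phi_t$ and $t^{1/4}\mathbb E\|\bar g^+\|_1\le\mathbb EM-\mathbb E\Phi_t=O(1)$. Lemma 1 now gives (2) and (3). ∎

### 3.3. Rules for One Battery and for a Joint Rate Limit

In several dimensions, rules are built by prescribing where accepted steps land.

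**Lemma 3** *Let $\rho$ be a mean-zero density vanishing outside $\mathcal K$. Suppose functions $\nu_i$ satisfy*

$$0\le\nu_i(s)\le\rho(s-a_i),\qquad\sum_i\nu_i(s)a_i=0\qquad\forall s, \tag{5}$$

*and $\int\nu_i=c$ for every $i$. Then a $(\rho,c)$-rule exists.*

*Proof.* Put $\theta_i(s):=\nu_i(s+a_i)/\rho(s)$, with $0/0=0$. Given $(S,i)$, stay put with probability $1-\theta_i(S)$. Otherwise set $Y=S+a_i$, draw $l$ with probability proportional to $\nu_l(Y)$, and set $S'=Y-a_l$.

By (5), $S'\in\mathcal K$ and $\mathbb E[a_l\mid S,i]=0$, which gives (R2). In the setting of (R1), $Y$ has subdensity $n^{-1}\sum_i\nu_i$. The mass arriving at $s$ and the mass leaving $s$ therefore both have density $n^{-1}\sum_i\nu_i(s+a_i)$. ∎

**Lemma 4** *A single law $\rho$ admits $(\rho,c)$-rules for all balanced lists in each of these cases:*

*(a) $d=1$, $|a_i|\le1$, $k$ is a positive integer, and $c=k/(k+1)$;*

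*(b) $\|a_i\|_2\le1$, $k>0$, and $c=k/(k+34\ln(16d))$.*

*Proof.* (a) Let $\rho$ be uniform on $\{0,\ldots,k\}-k/2$. With probability $|a_i|$, move one unit in the direction of $a_i$, unless this leaves $\mathcal K$. Balance makes the averaged kernel symmetric, giving (R1). One of the $k+1$ positions blocks the move, giving (R2). For $a_i=0$, take $\theta_i\equiv c$.

(b) Write the all-ones vector as a sum of vectors $y^e$ on extreme rays of the cone $\{y\ge0:\sum_iy_ia_i=0\}$. Each has a support $I_e$ of size at most $d+1$.

Suppose each function $\min_{i\in I_e}\rho(s-a_i)$ has integral at least $c$. Scale it down to a function $\nu^e$ of integral $c$. Then $\nu_i:=\sum_ey_i^e\nu^e$ satisfies Lemma 3. It remains to bound these integrals.

Put $\Lambda=\ln(16d)$, $k_0=17\Lambda$ and $\sigma^2=32\Lambda$. Let $\varphi$ be the $\mathcal N(0,\sigma^2I)$ density, and let $\rho_0$ be its normalized restriction to $(k_0/2)B$. For $\|s\|_\infty\le8\Lambda$,

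$$\rho_0(s-a_i)\ge\varphi(s)\Big(1+\frac{s\cdot a_i}{\sigma^2}-\frac1{2\sigma^2}\Big).$$

The Gaussian tail and maximum bounds give

$$\int\min_{i\in I_e}\rho_0(s-a_i)\,ds\ge1-2de^{-\Lambda}-\frac{\sqrt{2\ln(d+2)}}\sigma-\frac1{2\sigma^2}\ge\frac12 .$$

Marginals of log-concave functions are log-concave (Prékopa). Hence $\lambda\mapsto\int\min_{i\in I_e}\rho_0(s-\lambda a_i)\,ds$ is log-concave, and it equals one at zero.

For $k\ge k_0$, dilating $\rho_0$ by $k/k_0$ thus gives integrals at least $2^{-k_0/k}\ge k/(k+k_0)$. For $k<k_0$, shrinking the shadow gives $c=k/(2k_0)$. Both values exceed $k/(k+2k_0)$. ∎

### 3.4. Rules for Individual Rate Limits

Now let $a_i\in B$. Rescaling Lemma 4(b) would require capacity of order $\sqrt d\log 2d$. To remove the logarithm, we adapt $\rho$ to the list.

Write $\langle\cdot\rangle$ for the average over $i$, and put $\|f\|:=\langle|f|\rangle$. A *density* on the list is a function $\mu\ge0$ with $\langle\mu\rangle=1$, and $D(h\|\mu):=\langle h\ln(h/\mu)\rangle$. Define

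$$F:=\{(v\cdot a_i)_i:\ v\in\mathbb R^d\},\qquad\mathcal H:=\operatorname{conv}\{|f|:\ f\in F,\ \|f\|=1\},$$

$$W(a):=\{\langle qa\rangle:\ |q|\le h\text{ for some }h\in\mathcal H\}.$$

Set $W(a):=\{0\}$ if $F=\{0\}$. The set $W(a)\subset B$ is compact, convex and symmetric, with support function

$$u\ \mapsto\ \sup_{v:\ \|v\cdot a\|>0}\frac{\langle|v\cdot a|\,|u\cdot a|\rangle}{\langle|v\cdot a|\rangle}. \tag{6}$$

The first step shows that $\mathcal H$ is small in relative entropy, however long the list is.

**Lemma 5** *Let $F\ne\{0\}$ and $\kappa\ge28$. There is a random density $\mu$ such that, for every $h\in\mathcal H$,*

$$-\ln\Pr\{D(h\|\mu)\le\kappa\}\lesssim\ln(2d)+de^{-\kappa/4}.$$

*Proof.* Let $p=\dim F\le d$. Take an Auerbach basis of $F$, that is, unit vectors $f_1,\ldots,f_p$ in which every unit vector has coefficients in $[-1,1]$. The density $p^{-1}\sum_l|f_l|$ achieves $D(h\|\cdot)\le\ln p$ for all $h\in\mathcal H$. We improve it by a random update that does not depend on $h$.

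Let $\mu$ be a density that is positive wherever $a_i\neq0$. For $\phi\in F$ put

$$N(\phi):=\big\langle\sqrt{\mu|\phi|}\big\rangle,\qquad\mu_\phi:=\sqrt{\mu|\phi|}\big/N(\phi).$$

The function $N$ is subadditive and homogeneous of degree $1/2$. Draw $\phi$ with Lebesgue density proportional to $e^{-pN(\phi)}$ on $F$. Then $pN(\phi)$ is Gamma distributed with shape $2p$, so $\mathbb EN(\phi)=2$. Almost surely $\mu_\phi$ is again positive wherever $a_i\ne0$.

We claim that if $D(h\|\mu)\le\chi$ and $\chi\ge28$, then

$$\Pr\{D(h\|\mu_\phi)\le0.9\chi\}\ge\tfrac1{18}\exp\big(-26pe^{-\chi/4}\big). \tag{7}$$

Write $h=\sum_l\lambda_l|f^{(l)}|$ as a convex combination with unit vectors $f^{(l)}\in F$. Let $Y:=\sum_l\lambda_l\xi_lf^{(l)}\in F$, where the $\xi_l$ are independent standard Cauchy variables. Each $Y_i$ is Cauchy with scale $h_i$. Therefore

$$\mathbb EN(Y)=\sqrt2\,\big\langle\sqrt{\mu h}\big\rangle\le\sqrt2,\qquad\mathbb E\ln|z+\delta Y_i|=\tfrac12\ln(z^2+\delta^2h_i^2)\ge\ln(\delta h_i)$$

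for real $z$ and $\delta>0$. Take $\delta=e^{-\chi/2}$ and $Z:=\phi+\delta Y$. Then $\mathbb EN(Z)\le4$, and

$$\mathbb ED(h\|\mu_Z)\le\tfrac12D(h\|\mu)+\tfrac12\ln\tfrac1\delta+\ln\mathbb EN(Z)\le\tfrac34\chi+\ln4\le0.8\chi .$$

By Markov's inequality, $D(h\|\mu_Z)\le0.9\chi$ and $N(Y)\le26$ hold together with probability at least $\frac19-\frac{\sqrt2}{26}\ge\frac1{18}$. For fixed $Y$ with $N(Y)\le26$, subadditivity shows that the density of $Z$ is at most $e^{26p\sqrt\delta}$ times that of $\phi$. This proves (7).

Let $\ell$ be the least nonnegative integer with $\kappa/0.9^\ell\ge\ln p$. Perform $\ell$ updates, applying (7) with $\chi=\kappa/0.9^j$ for $j=\ell,\ldots,1$. We have $\ell\lesssim\ln(2d)$, and the terms $e^{-\chi/4}$ have sum $\lesssim e^{-\kappa/4}$. Multiplying the conditional probabilities proves the lemma. ∎

**Lemma 6** *Let $V:=W(a)+B/d$, $1\le t\le d$, and $y:=t/d$. Then $tV$ is covered by $N_t$ translates of $3\sqrt d\,y^{1/4}B$, where $\ln N_t\lesssim ty^{1/4}$.*

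*Proof.* One translate suffices if $F=\{0\}$ or $t\le d^{1/3}$. Otherwise $\ln(2d)\lesssim d^{1/6}\le ty^{1/4}$. Set

$$\kappa:=28+8\ln(1/y),\qquad\varepsilon:=\sqrt d\,y^{1/4}/t,$$

and draw $\mu$ from Lemma 5. Since $de^{-\kappa/4}\le ty$, its success probability is at least some $p_*$ with $\ln(1/p_*)\lesssim ty^{1/4}$.

Fix $w=\langle qa\rangle$ with $|q|\le h\in\mathcal H$, and suppose $D(h\|\mu)\le\kappa$. On pairs $(i,\pm)$ define

$$Q(i,\pm):=\frac{h_i\pm q_i}{2n},\qquad Q_0(i,\pm):=\frac{\mu_i}{2n}.$$

The vector $\pm a_i$ has mean $w$ under $Q$. The relative entropy of $Q$ with respect to $Q_0$ is at most $\kappa+\ln2$.

Suppose some coordinate $\psi$ of this vector, or its negative, satisfies $\mathbb E_Q\psi-\mathbb E_{Q_j}\psi>\varepsilon$. Set $Q_{j+1}\propto e^{\varepsilon\psi}Q_j$. By Hoeffding's lemma, the relative entropy drops by at least $\varepsilon^2/2$. The process therefore stops within

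$$n_0:=2(\kappa+\ln2)/\varepsilon^2=2(\kappa+\ln2)\,ty^{1/2}$$

steps, at a law whose mean lies in $w+\varepsilon B$.

Given $\mu$, the final law is determined by a multiset of at most $n_0$ signed coordinates. The number $N_*$ of such multisets obeys

$$\ln N_*\le n_0\ln\big(e(1+2d/n_0)\big)\lesssim ty^{1/2}\ln^2(e/y)\lesssim ty^{1/4}.$$

Thus a random set of at most $N_*$ points meets $w+\varepsilon B$ with probability at least $p_*$, for each $w\in W(a)$. Any subset of $W(a)$ with pairwise $\ell_\infty$ distances above $2\varepsilon$ therefore has at most $N_*/p_*$ points. A maximal such subset is a $2\varepsilon$-net. Finally, $2\varepsilon t+y\le3\sqrt d\,y^{1/4}$. ∎

Below, $|L|$ denotes volume. For convex bodies $L$ and $V$, the function $\lambda\mapsto|L+\lambda V|$ is log-concave by the Brunn–Minkowski inequality.

**Lemma 7** *For $V$ as in Lemma 6, there is a convex body $L\subset\tau B$ with $\tau\lesssim\sqrt d$ and $|L+V|\lesssim|L|$.*

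*Proof.* Let $T$ be the largest power of two not exceeding $d$. For $t=T,T/2,\ldots,1$, we construct convex bodies $L_t\subset\tau_tB$ with $|L_t+tV|\le e^{\eta_tt}|L_t|$.

Start with the conventions $L_{2T}=\{0\}$, $\tau_{2T}=0$ and $\eta_{2T}=2$. The body $M_t:=L_{2t}+tV$ satisfies

$$|M_t+tV|\le e^{\eta_{2t}t}|M_t|.$$

For $t=T$, this follows from $2^d\le e^{2T}$. For $t<T$, it follows from log-concavity and the induction hypothesis.

By Lemma 6, $M_t$ is covered by $N_t$ translates of $\tau_tB$, where $\tau_t:=\tau_{2t}+3\sqrt d\,(t/d)^{1/4}$. Take the largest intersection of $M_t$ with one of these cubes, translate it into $\tau_tB$, and call it $L_t$. Since $|L_t|\ge|M_t|/N_t$, we may take $\eta_t:=\eta_{2t}+t^{-1}\ln N_t$.

Both recursions are bounded by geometric series, so $\tau_1\lesssim\sqrt d$ and $\eta_1\lesssim1$. Take $L=L_1$. ∎

**Lemma 8** *There is an absolute constant $\Gamma$ with the following property. For each $V$ as in Lemma 6 and each $k>0$, some mean-zero law $\rho$ on $\mathcal K$ admits $(\rho,c)$-rules with*

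$$c=k/(k+\Gamma\sqrt d)$$

*for all balanced lists $a$ in $B$ with $W(a)\subset V$.*

*Proof.* It suffices to obtain $1-c\lesssim\sqrt d/k$ when $k/\sqrt d$ is at least a large absolute constant. Shrinking the shadow and making it lazy then gives the statement.

*The density.* Dilate the body of Lemma 7 by a small constant times $k/\sqrt d$, obtaining $L_0$ with $L_1:=L_0+4V\subset(k/8)B$. By log-concavity,

$$1-|L_0|/|L_1|\lesssim\sqrt d/k. \tag{8}$$

Translate both bodies so that $L_1$ has centroid zero. Then $L_1\subset(k/4)B$. Let $\gamma$ be the density on $(k/4)B$ proportional to $\prod_l\cos^2(2\pi y_l/k)$, and put

$$\rho:=|L_1|^{-1}\mathbf 1_{L_1}*\gamma .$$

Write $u(y):=\nabla\ln\gamma(y)$ and $\Delta_l:=k/4-|y_l|$. The first and second derivatives of $\ln\gamma$ in coordinate $l$ have magnitudes $\lesssim\Delta_l^{-1}$ and $\lesssim\Delta_l^{-2}$. Also $\int\Delta_l^{-2}\gamma\lesssim k^{-2}$. Under $\gamma$, the coordinates of $u$ are independent and centered, so

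$$\int|a_i\cdot u|\,\gamma\lesssim\sqrt d/k . \tag{9}$$

For any random vector $\xi\in2B$, Jensen's inequality and Taylor's theorem give

$$\mathbb E\gamma(y-\xi)\ge\gamma(y)\Big[1-|u(y)\cdot\mathbb E\xi|-\Gamma_0\sum_l\Delta_l^{-2}\Big]^+, \tag{10}$$

with an absolute constant $\Gamma_0\ge16$. Indeed, Taylor's theorem applies to $\ln\gamma$ when all $\Delta_l\ge4$, and otherwise the right side is zero.

*Duality.* As $\nu$ ranges over the solutions of (5), the vectors $(\int\nu_i)_i$ form a convex set containing zero. This set is compact, by weak compactness in $L^2$. To show that it contains $(c,\ldots,c)$, it suffices by separation to prove

$$\max_\nu\int\langle r\,\nu(s)\rangle\,ds\ge c\qquad\text{for all }r\in\mathbb R^n\text{ with }\langle r\rangle=1 .$$

Adding an element of $F$ to $r$ changes neither $\langle r\rangle$ nor this maximum. We may therefore assume that $r$ has minimal norm in $r+F$. Dualize the equality in (5). The remaining constraints define a weakly compact convex set, so by the minimax theorem the maximum equals

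$$\inf_{v(\cdot)}\int\big\langle(r+v(s)\cdot a)^+\rho(s-a)\big\rangle\,ds. \tag{11}$$

*A pointwise bound.* Fix $f\in r+F$. Then $\langle f\rangle=1$, $\|r\|\le\|f\|$, and $\|f-r\|\le2\|f\|$. Moreover $\langle f^+\rangle\ge\max\{1,\|f\|/2\}$. Hence the density $q:=f^+/\langle f^+\rangle$ splits into nonnegative parts

$$q=q'+q'',\qquad q'\le\frac{2|r|}{\|r\|},\qquad q''\le\frac{4|f-r|}{\|f-r\|},$$

with $q''=0$ if $f=r$. The vector $w:=\langle q''a\rangle$ lies in $4V\cap B$.

Draw $i$ according to $q$. Then $\xi:=a_i-w$ lies in $2B$ and has mean $\langle q'a\rangle$. By (10), $\mathbb E\gamma(y-\xi)\ge\tilde\gamma(y)$, where

$$\tilde\gamma(y):=\gamma(y)\Big[1-\frac{2\langle|r|\,|a\cdot u(y)|\rangle}{\|r\|}-\Gamma_0\sum_l\Delta_l^{-2}\Big]^+ .$$

Since $L_0\subset L_1+w$, we obtain

$$\langle f^+\rho(s-a)\rangle\ \ge\ \frac1{|L_1|}\int_{L_1}\tilde\gamma(s-z-w)\,dz\ \ge\ \frac1{|L_1|}\int_{L_0}\tilde\gamma(s-z)\,dz .$$

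The last expression does not depend on $f$. Thus (11) is at least $(|L_0|/|L_1|)\int\tilde\gamma$. By (9), $1-\int\tilde\gamma\lesssim\sqrt d/k+d/k^2$, uniformly in $r$. Together with (8) and Lemma 3, this completes the proof. ∎

### 3.5. Performance Guarantees

Lemmas 2 and 4 immediately give the first guarantee.

**Theorem 1** *In the model of Section 2, suppose the budgets are feasible without storage. Using no statistics, SBOC has efficiency*

*(a) $k/(k+1)$ if $d=1$, $|x|\le1$ and $k$ is a positive integer;*

*(b) $k/(k+34\ln(16d))$ if $\|x\|_2\le1$ and $k>0$.*

The battery simulated in [1] has $k=10$. It therefore retains at least $10/11$ of the gain of unlimited storage, for any prices and fading that satisfy our assumptions.

Under individual rate limits, the density in Lemma 8 must also be learned. This leads to the main result.

**Theorem 2** *In the model of Section 2, let $\|x\|_\infty\le1$ and $k>0$, and suppose the budgets are feasible without storage. Some causal controller has efficiency*

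$$c=\frac{k}{k+2\Gamma\sqrt d}.$$

*A single controller that uses no statistics attains this efficiency on every instance in which some idle policy has $\mathbb Eg<0$ componentwise. This includes all instances without budgets.*

*Proof. Finitely many densities suffice.* The sets $W(a)$ are totally bounded in the $\ell_\infty$ Hausdorff distance. Choose a $1/(3d)$-net $W_1,\ldots,W_J$ among them, and put $V_j:=W_j+B/d$. Apply Lemma 8 to $V_j$ with capacity $k/2$, obtaining $\rho_j$ on $(k/4)B$.

Let $\Phi_t^j$ be the value of (4) under the additional constraint $W(a)\subset V_j$. This constraint is closed by (6), and it allows every all-idle plan. Lemma 1 applies to SBOC with this restricted plan and the law $\rho_j$.

For the optimal policy used in Lemma 2, define $W^*$ by (6) with expectations in place of averages. The numerator and denominator are Lipschitz on bounded sets of $(u,v)$, and the denominator is bounded below on the unit sphere of $U$. Apply Chebyshev's inequality on a finite net and use the bound on $1-\vartheta_i$. This shows that $W(\vartheta a)$ is within $1/(6d)$ of $W^*$ with probability $1-O(1/t)$.

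Some $W_{j^*}$ is therefore within $1/(2d)$ of $W^*$, and on this event $W(\vartheta a)\subset V_{j^*}$. Set $\vartheta=0$ off the event. The proof of Lemma 2 then gives

$$\mathbb E\Phi_t^{j^*}\ge R^{(c)}-O(t^{-1/4}).$$

Running SBOC with index $j^*$ proves the first assertion.

*A test for the index.* Strict feasibility provides a multiplier $\lambda\ge0$ for the budgets in the problem defining $R^{(c)}$. By convexity, the expected averages of any plan are those of a pair of stationary policies with $\mathbb Ea=0$. Once $t^{1/4}\ge\|\lambda\|_\infty$, it follows that $\mathbb E\Phi_t\le\mathbb E[\bar r-\lambda\cdot\bar g]\le R^{(c)}$. Hence

$$0\le\mathbb E[\Phi_t-\Phi_t^{j^*}]=O(t^{-1/4}). \tag{12}$$

Divide time into blocks, with block $b$ of length $b^{16}$. A *run* with index $j$ starts a fresh shadow of law $\rho_j$ and carries it from block to block. In each block it executes the restricted SBOC, restarting the sample and the slot counter.

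At the end of block $b$, evaluate $\Phi_n-\Phi_n^j$ on the first $n$ entries of that block's sorted sample. Let $D_b(j)$ be the average over $n\le b^{16}$. If $D_b(j)>b^{-2}$, end the run and return near its starting charge as described next. At the following block boundary, start a run with the cyclically next index.

*Returning.* Every move of a run has the form $\theta a_i$, where $(a_l)$ is a balanced list of increments available in observed states. It can be undone by $N$ repetitions of the moves $(\theta a_l/N)_{l\ne i}$. For large $N$, this path stays arbitrarily close to the reversed segment. Undo the moves of the run in reverse order.

Almost surely, the increment set of every observed state lies in the support of its law, in the Hausdorff metric. Each required move can therefore be made to any prescribed accuracy after an almost surely finite idle wait.

Carry out the $\ell$th return with total deviation at most $2^{-\ell}k/8$. All runs then start in $(k/8)B$, and (1) holds throughout.

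*Convergence.* By (12), $\Pr\{D_b(j^*)>b^{-2}\}=O(b^{-2})$. By Borel–Cantelli, some run almost surely lasts forever. Blocks are independent, so the second Borel–Cantelli lemma shows that its index almost surely belongs to

$$\mathcal J:=\{j:\ \Pr\{D_b(j)>b^{-2}\}\to0\}.$$

Comparison with a feasible idle policy shows that all $\Phi_n^j$ and $\Phi_n$ are uniformly bounded in $L^2$. Thus $\mathbb ED_b(j)\to0$ for $j\in\mathcal J$.

Whether a given run is active in block $b$ depends only on the history before the run and on the sorted samples of its completed blocks. Conditionally on these, the induction in Lemma 1 shows that the shadow still has law $\rho_j$. Hence Lemma 1 applies conditionally to block $b$.

For $j\in\mathcal J$, the block's expected average throughput is therefore at least $R^{(c)}-o(1)$. Its expected average budget excess is at most $o(1)$, by the penalty argument in Lemma 2. The probability that no run with index in $\mathcal J$ is active tends to zero, and this event is independent of the block's states. Since one block is a vanishing fraction of elapsed time, (2) and (3) follow. ∎

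## 4. CONVERSE RESULTS

**Theorem 3** *Suppose efficiency $c$ is attainable on every instance of a class, by schedulers that may know the law and the entire future. For an absolute constant $\gamma_0>0$:*

*(a) if $d=1$, $|x|\le1$ and $k$ is a positive integer, then $c\le k/(k+1)$, even within the downlink model of [1];*

*(b) if $\|x\|_\infty\le1$, then $c\le k/(k+\gamma_0\sqrt d)$;*

*(c) if $\|x\|_2\le1$, or even $\|x\|_1\le1$, then $c\le k/(k+\gamma_0\ln2d)$.*

*Proof.* Except for the downlink in (a), the examples have no budgets. Each state offers a reward and an increment, of which any common fraction $\theta\in[0,1]$ may be accepted. Thus $R_0=0$.

(a) Let the offered increments $a_t$ be fair signs, with reward one. The walk on $\{0,\ldots,k\}$ that accepts every possible step is blocked in a fraction $1/(k+1)$ of slots.

Cut time after the last blocked step of each maximal sequence of blockings at the same wall. On each piece after the first, $|\sum a_t|$ equals $k$ plus the number of blockings, whereas every feasible schedule has $|\sum x_t|\le k$. Consequently,

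$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}|a_t-x_t|\ge\frac1{k+1}\quad\text{almost surely}. \tag{13}$$

This proves the bound in the general model.

For the downlink, let $a_t=1$ mean $E_t=P_c+1$ and a zero channel. Let $a_t=-1$ mean $E_t=P_c$ and $R_t(P_x)=\ln(1+\epsilon P_x)$. Take unit transmit and charging limits, $\alpha_t=1$, $\beta_t=\epsilon$ and $G^{\max}=0$.

At most two units are sold per slot, so expected purchases average at most $2\epsilon$. By (13), the net discharge in slots with $a_t=-1$, averaged over all slots, is at most $k/(2k+2)$. Throughput is therefore at most $\epsilon k/(2k+2)+2\epsilon^2$. Since $R_\infty\ge\frac12\ln(1+\epsilon)$ and $R_0\ge0$, letting $\epsilon\to0$ gives the claim.

(b) Let $n\ge2$ be the largest power of two not exceeding $d+1$. Delete the all-ones row of a Sylvester–Hadamard matrix of order $n$, and pad the columns with zeros. Offer a uniformly random column with reward one. The columns sum to zero, so $R_\infty=1$.

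In a window of $n\tau$ slots, let $N_l$ count the offers of column $l$. Let $z_l\le N_l$ be the accepted amount, and let $\bar z\le\tau$ be the mean of the $z_l$. Orthogonality and (1) give $\sum_l(z_l-\bar z)^2\le k^2$. Hence

$$\sum_l(\bar z-N_l)^+\le\sum_l(\bar z-z_l)^+\le k\sqrt n/2 . \tag{14}$$

The second and fourth binomial moments give $\mathbb E(\tau-N_l)^+\ge\sqrt\tau/7$ for integer $\tau\ge1$. Since $(\tau-N_l)^+\le\tau-\bar z+(\bar z-N_l)^+$, we obtain

$$1-c\ge\frac1{7\sqrt\tau}-\frac{k}{2\tau\sqrt n}.$$

Taking $\tau=\lceil49k^2/n\rceil$ yields $1-c\gtrsim\min\{1,\sqrt n/k\}$.

Next take $\tau=1$. The number of absent columns has mean at least $n/4$ and variance at most $n$. It is thus at least $n/8$, except with probability at most $64/n$. On that event, (14) gives $\bar z\le4k/\sqrt n$. Also $\bar z\le k$ always, because each accepted fraction is at most $k$. Hence $c\lesssim k/\sqrt n$.

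Together, the two estimates give $1/c-1\gtrsim\sqrt d/k$ for every $k>0$.

(c) For bounded $d$, use the one-dimensional case of (b). For large $d$, offer each coordinate vector $e_l$ with probability $1/(2d)$ and reward zero. With probability $1/2$, offer $-(1,\ldots,1)/d$ with reward one. These increments have mean zero.

Place the slots at the points of an independent Poisson process of rate $2d$, which does not affect long-run fractions. In a window of length $\ell\lambda$, the numbers $N_l$ of offers of $e_l$ are independent Poisson variables of mean $\ell\lambda$. The amount drained from each battery is at most $k+\min\{1,k\}\min_lN_l$. Therefore

$$c\le\frac{k+\min\{1,k\}\,\mathbb E\min_lN_l}{\ell\lambda}. \tag{15}$$

The number $p_0:=\inf_{\lambda\ge1}\Pr\{\mathrm{Poi}(\lambda)\le\lambda-\sqrt\lambda\}$ is positive. This follows from the central limit theorem for large $\lambda$, and from the atom at zero for bounded $\lambda$.

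Set $\ell=\lfloor\ln d/(2\ln(1/p_0))\rfloor$. Splitting the window into $\ell$ parts gives $\Pr\{N_l\le\ell(\lambda-\sqrt\lambda)\}\ge d^{-1/2}$. For large $d$, the probability $\eta$ that this fails for all $l<d$ satisfies $\eta\le1/\ell\le1/2$. Bounding the minimum by $N_d$ on that event gives

$$\mathbb E\min_lN_l\le\ell\lambda-(1-\eta)\ell\sqrt\lambda .$$

If $k\ge\ell/4$, take $\sqrt\lambda=4k/\ell$ in (15) to get $1-c\ge\ell/(16k)$. Otherwise take $\lambda=1$ to get $c\le2k/\ell$. In both cases $1/c-1\gtrsim\ln(2d)/k$. ∎

## 5. CONCLUSIONS

For convex i.i.d. systems with lossless storage, the worst-case cost of time decoupling was found exactly for one battery of integer capacity. For any number of batteries and every capacity, it was found up to absolute constants under both Euclidean and individual rate limits. Average budgets that are feasible without storage do not change these laws, and knowledge of the future does not improve them.

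For one battery, each slot requires a convex program on the observed sample and an update of $k+1$ probabilities. For several batteries, the controllers propagate a continuous law, and no running-time bound is claimed. Efficient implementations, lossy storage and correlated states remain open.
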